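# Integral LP relaxations for drayage with truck-dependent costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear relaxation of stay-with drayage with one-container trucks is known to have an integer optimal solution when all trucks have equal costs. This paper asks which differences between trucks preserve this property for all demands, all numbers of trucks and all costs common to the fleet. For costs in general position, with at least four importers and four exporters, the property holds exactly when the best assignment of truck types to routes depends only on the importers, or only on the exporters. The problem then splits into two transportation problems. Recognizing such fleets is coNP-hard. For any number of customers, we also list all sets of arcs on which costs may depend arbitrarily on the truck without losing the property. Finally, when costs vary on whole families of arcs, the integer problem is a network flow problem, a non-bipartite matching problem, or strongly NP-hard.

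*Keywords:* Logistics, Drayage, Heterogeneous Fleet, Integral Relaxation, Three-index Transportation Problem

## 1. Introduction

A linear relaxation can have an integer optimal solution even when its constraint matrix is not totally unimodular. Integrality is then a property of the costs, and it is natural to ask which costs have it.

This paper studies that question for *drayage*, the road transport of containers between a port and its customers. In *stay-with* operations a truck keeps its container, so a container emptied at an importer can be refilled at an exporter [1, 2]. For one-container trucks, Di Francesco, Gentile, Schirra, Stecca and Zuddas [3] showed that the constraint matrix is not totally unimodular, but that the relaxation has an integer optimum when costs do not depend on the truck. Their model allows truck-dependent costs, and their result leaves open how far the trucks may differ.

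With several truck types the model is an axial three-index transportation problem. Two sufficient conditions for the integrality of that problem are well known. One is the Monge property [4, 5]. The other is Stuart's local additivity [6], which here means that the truck-dependent part of a route cost involves the importer alone or the exporter alone. Ćustić and Klinz [7] characterized the cost arrays for which all feasible solutions have the same value. To our knowledge, no necessary and sufficient condition has been given for integrality under all demands and all common costs.

Section 2 presents the formulation and a test for non-integrality. Section 3 gives such a condition for costs in general position, with at least four importers and four exporters, and shows that checking it is coNP-hard. Section 4 drops both hypotheses and determines the sets of arcs on which the trucks may differ freely. It also settles the complexity of the integer problem when these sets are whole families of arcs. Our notions of general position and tight type are those of tropical convexity [8], and the families of optimal assignments in Section 3 are close to the coherent matching fields of [9].

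## 2. A formulation for one-container trucks of several types

Let $p$ be the port, $I$ a set of $n\ge1$ importers and $E$ a set of $m\ge1$ exporters. Customer $j$ has a nonnegative integer demand $d_j$. Put $U=I\cup\{p\}$ and $V=E\cup\{p\}$. A *route* is a pair in $U\times V$:

- $(i,l)$ is the trip $p\to i\to l\to p$;
- $(i,p)$ and $(p,l)$ are the trips that serve one customer;
- $(p,p)$ represents an idle truck.

We view the routes as the cells of a matrix with rows $U$ and columns $V$. A *line* is a row or a column.

A *fleet* is a finite set $T$ of truck types with a cost matrix $f^k\in\mathbb R^{U\times V}$ for each $k\in T$. The entry $f^k(u,v)$ is the sum of the arc costs $c^k$ along the route, with handling costs included in the arcs leaving the port.

Suppose there are $q_k\ge 0$ trucks of type $k$, and let $Q=\sum_k q_k$. Set $a_i=d_i$, $b_l=d_l$, $a_p=Q-\sum_{i\in I} d_i$ and $b_p=Q-\sum_{l\in E} d_l$. Given a further cost matrix $c$, common to all trucks, the relaxation is

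$$\min \sum_{k,u,v}\big(f^k(u,v)+c(u,v)\big)\,x^k_{uv}\tag{1}$$

$$\sum_{k,v}x^k_{uv}=a_u,\qquad \sum_{k,u}x^k_{uv}=b_v,\qquad \sum_{u,v}x^k_{uv}=q_k,\qquad x\ge0.\tag{2}$$

This is the relaxation of model (9)–(13) of [3] with identical trucks aggregated. Aggregation changes neither the linear nor the integer optimal value.

The *margins* $a,b,q$ of a feasible instance can be any nonnegative integer vectors with equal sums. Adding a constant to $f^k$ or to $c$ changes the objective by a constant, so we need not require the idle route to cost zero. The signs of the costs are also immaterial. Transposing all matrices exchanges the roles of importers and exporters.

**Definition 1.** A fleet is *integral* if (1)–(2) has an integer optimal solution for all margins and all common costs $c$.

The result of [3] says that a fleet with one type is integral.

Let $T'\subseteq T$ and let $\mu\in\mathbb R^{T'}$ be a vector of *prices*. A type $k\in T'$ is *tight* on a route $e$ if it minimizes $f^k(e)-\mu_k$ over $T'$. Given a set $X$ of routes, a solution of (2) is *tight on $X$* if it uses only routes of $X$, each with tight types only.

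**Lemma 1.** *Suppose that, for some prices, margins and $X$, there is a solution tight on $X$ but no integer one. Then the fleet is not integral.*

*Proof.* The types outside $T'$ have no trucks. Let $c(e)=-\min_{k\in T'}(f^k(e)-\mu_k)$ for $e\in X$, and let $c(e)$ be one unit larger for $e\notin X$. Every solution costs at least $\sum_k\mu_kq_k$, with equality exactly when it is tight on $X$. □

**Lemma 2.** *Let $M$ and $M'$ be the two perfect matchings of a cycle in the complete bipartite graph with sides $U$ and $V$. Suppose that, for some prices, each route of $M\cup M'$ has a unique tight type. Let the vectors $\nu$ and $\nu'$ count these types in $M$ and $M'$. If $\nu\ne\nu'$ and $\nu\equiv\nu'\pmod 2$, the fleet is not integral.*

*Proof.* Give margin 1 to the lines of the cycle and margin 0 to the others, and let $q=(\nu+\nu')/2$. The average of the two matchings is tight on $X=M\cup M'$. An integer solution tight on $X$ would use exactly $M$ or exactly $M'$, so it would violate the margins $q$. Lemma 1 applies. □

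## 3. Integral relaxations for trucks that differ on all routes

Choose $r$ distinct types, $r$ distinct rows $u_1,\dots,u_r$, and a sequence $\sigma=(v_1,\dots,v_r)$ of columns, not necessarily distinct. An *assignment* is a bijection between these types and these rows. Under $\sigma$, giving row $u_j$ to type $k$ costs $f^k(u_j,v_j)$.

**Definition 2.** A fleet is *importer-determined* if, for every choice of $r$ types and $r$ rows, one assignment is the unique optimum under every $\sigma$. It is *exporter-determined* if its transpose is importer-determined.

Common costs do not affect this definition. It is given by finitely many strict inequalities, so these fleets form an open set.

For example, suppose that every square submatrix of $\gamma\in\mathbb R^{T\times U}$ has a unique optimal assignment. Then $f^k(u,v)=\gamma(k,u)+\varepsilon^k(u,v)$ is importer-determined for all sufficiently small $\varepsilon$. The trucks may thus differ on every route.

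**Theorem 1.** *Every importer-determined or exporter-determined fleet is integral. An integer optimal solution is obtained by solving two transportation problems.*

*Proof.* By symmetry, let the fleet be importer-determined. Let $x$ be optimal for (1)–(2), and put $s_{ku}=\sum_v x^k_{uv}$. Fix a column $v_0$. We claim that $s$ is the unique optimum of the transportation problem on $T\times U$ with margins $q,a$ and costs $f^k(u,v_0)$.

Otherwise, decompose into cycles the difference between $s$ and another solution of no greater cost. One cycle has nonpositive cost. It gives distinct types $k_1,\dots,k_r$ and distinct rows $u_1,\dots,u_r$, with $r\ge2$ and $s_{k_ju_j}>0$, such that
$$\sum_j f^{k_{j+1}}(u_j,v_0)\le\sum_j f^{k_j}(u_j,v_0),$$
where indices are taken modulo $r$. Hence $k_j\mapsto u_j$ is not the assignment singled out by Definition 2.

Choose $v_j$ with $x^{k_j}_{u_jv_j}>0$. Under $\sigma=(v_1,\dots,v_r)$ the assignment of Definition 2 is strictly cheaper than $k_j\mapsto u_j$. Moving a small amount of $x$ to it preserves the margins and the total on each route, and lowers the cost. This contradiction proves the claim, so $s$ is integer.

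Once $s$ is fixed, (1)–(2) is a transportation problem with supplies $s_{ku}$ and demands $b_v$. It has an integer optimal solution. □

We now prove a converse. A fleet is in *general position* if
$$\sum_{j=1}^r\big(f^{k_{j+1}}(e_j)-f^{k_j}(e_j)\big)\ne0\tag{3}$$
for all $r\ge2$, all distinct types $k_1,\dots,k_r$ and all distinct routes $e_1,\dots,e_r$. This excludes finitely many hyperplanes. It implies that each difference $f^k-f^{k'}$ has distinct entries, and that each assignment problem above has a unique optimum.

Call a matrix *row-separated* if the intervals spanned by the entries of its rows are pairwise disjoint. Define *column-separated* in the same way.

**Lemma 3.** *Let $n,m\ge2$. If a fleet in general position is integral, then the differences $f^k-f^{k'}$ with $k\ne k'$ are all row-separated or all column-separated.*

*Proof.* We first consider two types and put $w=f^1-f^2$. In any $3\times3$ submatrix, prices can make type 1 uniquely tight on any prescribed number of smallest entries of $w$, and type 2 uniquely tight on the others.

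The two smallest entries lie in one line. Otherwise they form a diagonal of a $2\times2$ submatrix, and Lemma 2 applies to its two diagonals. Up to transposition and renumbering, they are $(1,1)$ and $(1,2)$. If the third smallest entry is not $(1,3)$, we may assume that it is $(2,3)$ or $(2,1)$.

- For $(2,3)$, take $M=\{(1,1),(2,3)\}$ and $M'=\{(1,3),(2,1)\}$. The counts are $(2,0)$ and $(0,2)$.
- For $(2,1)$, take $M=\{(1,2),(2,1),(3,3)\}$ and $M'=\{(1,3),(2,2),(3,1)\}$. The counts are $(2,1)$ and $(0,3)$.

Both cases contradict Lemma 2, so the three smallest entries form a line. By symmetry so do the three largest, and these two lines are disjoint. Thus every $3\times3$ submatrix is row-separated or column-separated.

No $2\times2$ matrix is both. Hence changing one row or one column of the submatrix preserves the alternative, and all $3\times3$ submatrices agree. An overlap between two rows, or between two columns, would be visible in one of them. So $w$ is row-separated or column-separated.

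Now suppose that both kinds of difference occur. Then both occur among some three types. Up to transposition, $f^1-f^2$ is row-separated, while $D_1=f^3-f^1$ and $D_2=f^3-f^2$ are column-separated. The matrices $D_1$ and $D_2$ order the columns in the same way. Otherwise $f^1-f^2=D_2-D_1$ would have one column entirely above another, which is impossible for a row-separated matrix.

Restrict to a $3\times3$ submatrix, numbered so that column 1 is the lowest in $D_1$ and $D_2$. Number the rows in increasing order of $f^1-f^2$, and columns 2 and 3 so that $f^1-f^2$ is smaller at $(2,2)$ than at $(2,3)$. Choose $\mu_1-\mu_2$ strictly between these two entries.

Type 3 is uniquely tight where $\max(D_1+\mu_1,D_2+\mu_2)<\mu_3$, and is not tight where the reverse strict inequality holds. This maximum is smaller on column 1 than anywhere else. So we can choose $\mu_3$ to make type 3 uniquely tight on column 1 and not tight on columns 2 and 3. Then
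$$M=\{(1,3),(2,2),(3,1)\},\qquad M'=\{(1,1),(2,3),(3,2)\}$$
have counts $(2,0,1)$ and $(0,2,1)$, contradicting Lemma 2. □

Lemma 3 involves at most three types at a time. The next lemma excludes the obstructions that involve more.

**Lemma 4.** *Let $n,m\ge4$. Suppose that a fleet is in general position, that all its differences are row-separated, and that it is not importer-determined. Then it is not integral.*

*Proof.* Given prices on a set of types, let $\Gamma$ be the bipartite graph that joins type $k$ to row $u$ when $k$ is tight on some route of row $u$.

*Step 1: some graph $\Gamma$ has a cycle.* For some types and rows, two sequences $\sigma,\sigma'$ have different optimal assignments $\pi,\pi'$. By changing one column at a time, we may assume that $\sigma$ and $\sigma'$ differ in a single row $u$, where they take the values $v$ and $v'$.

Let $\lambda$ be the optimal value under $\sigma$ minus the optimal value under $\sigma'$. Consider the assignment problem in which row $u$ costs $\min\{f^k(u,v),f^k(u,v')+\lambda\}$ and the other rows are unchanged. Both $\pi$ and $\pi'$ are optimal for it, with $\pi$ attaining the first term of the minimum and $\pi'$ the second. Take as prices the optimal dual variables of the types. By complementary slackness, $\Gamma$ contains $\pi\cup\pi'$, and hence a cycle.

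*Step 2: the prices can be moved.* Over all sets of types and all prices, choose a cycle $k_1,u_1,k_2,\dots,k_r,u_r$ with $r$ minimum. Discard the other types. We have $r\ge3$: a cycle with two types $k,k'$ would place $\mu_k-\mu_{k'}$ in the intervals of two rows of $f^k-f^{k'}$. Put
$$\theta_j(v)=f^{k_{j+1}}(u_j,v)-f^{k_j}(u_j,v),\qquad \delta_j=\mu_{k_{j+1}}-\mu_{k_j},$$
$$\Delta=\Big\{\delta:\ \sum_j\delta_j=0,\ \ \min\theta_j\le\delta_j\le\max\theta_j\text{ for all }j\Big\}.$$
Each $\delta\in\Delta$ determines the prices up to a constant, and the initial prices give a point of $\Delta$.

Let $\Delta'$ be the set of $\delta\in\Delta$ for which, for every $j$, no type other than $k_j$ and $k_{j+1}$ is tight in row $u_j$. At such a point the cycle is contained in $\Gamma$. Conversely, whenever the cycle is contained in $\Gamma$ it has no chord, by minimality, and so $\delta\in\Delta'$.

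The first description shows that $\Delta'$ is open in $\Delta$, and the second that it is closed and nonempty. Since $\Delta$ is convex, $\Delta'=\Delta$. By (3), $\sum_j\min\theta_j<0<\sum_j\max\theta_j$, so $\Delta$ has dimension $r-1$.

*Step 3: a spare row.* We choose prices, a set $J$ of indices, and a row $u^*$ on all of whose routes one type $k^*$ is tight.

- Case 1: $r=3$. Choose $\delta\in\Delta$ such that no $\delta_j$ is a value of $\theta_j$. Let $J=\{1,2,3\}$, and let $u^*$ be a row outside the cycle. Only one type $k^*$ is tight in this row, since two would create a cycle with two types. Call every column *eligible*.
- Case 2: $r\ge4$. Choose a facet of $\Delta$. On it some $\delta_h$ equals an extreme value $\theta_h(v^*)$, and no other coordinate is constant. Choose $\delta$ in this facet such that $\delta_j$ is not a value of $\theta_j$ for $j\ne h$. Let $J=\{1,\dots,r\}\setminus\{h\}$ and $u^*=u_h$. Both $k_h$ and $k_{h+1}$ are tight on $(u^*,v^*)$, and one of them, $k^*$, is tight on the whole row. Call the columns other than $v^*$ *eligible*.

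In both cases $|J|\ge3$ and at least four columns are eligible. For $j\in J$, let $B_j=\{v:\theta_j(v)>\delta_j\}$. This is a nonempty proper subset of $V$. The unique tight type on $(u_j,v)$ is $k_j$ if $v\in B_j$, and $k_{j+1}$ otherwise.

*Step 4: an unbalanced column.* Say that $j\in J$ *isolates* $v$ if $B_j$ or its complement equals $\{v\}$. Each $j$ isolates at most one column, so some eligible column $\hat v$ is isolated by at most $\lfloor|J|/4\rfloor$ indices. At least three indices therefore do not isolate $\hat v$.

For $j\in J$ choose $v_j\in B_j$ and $v'_j\notin B_j$, and put
$$g=|\{j\in J:v_j=\hat v\}|-|\{j\in J:v'_j=\hat v\}|.$$
An index that does not isolate $\hat v$ can contribute either of two consecutive integers to $g$. So $g$ can take four consecutive values, and we choose the columns so that $|g|\ge2$.

*Step 5: the instance.* Let $y=1/|g|$. For each $j\in J$, put $y$ trucks of type $k_j$ on $(u_j,v_j)$ and $1-y$ trucks of type $k_{j+1}$ on $(u_j,v'_j)$. In Case 2, also put $y$ trucks of type $k_h$ and $1-y$ trucks of type $k_{h+1}$ on $(u^*,v^*)$.

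Each type and each row of the cycle now has total 1. Column $\hat v$ has the integer total $|\{j\in J:v'_j=\hat v\}|+gy$. Round the total of every other column $v$ up to an integer by adding type $k^*$ on $(u^*,v)$. The amount added is an integer, because the overall total was $r$. We have obtained integer margins and a solution tight on
$$X=\{(u_j,v_j),(u_j,v'_j):j\in J\}\cup\{(u^*,v):v\ne\hat v\}.$$

Consider any solution tight on $X$ with these margins. For $j\in J$, let $y_j$ be its amount on $(u_j,v_j)$, so that its amount on $(u_j,v'_j)$ is $1-y_j$. If $j-1,j\in J$ and $k_j\ne k^*$, then type $k_j$ has one truck and is not tight in row $u^*$. Hence $(1-y_{j-1})+y_j=1$.

In both cases these equations force all $y_j$ with $j\in J$ to be equal. The margin of column $\hat v$ then gives $y_j=1/|g|$, which is not an integer. Lemma 1 applies. □

Theorem 1 and Lemmas 3 and 4, together with their transposes, give our main result.

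**Theorem 2.** *Let $n,m\ge4$. A fleet in general position is integral if and only if it is importer-determined or exporter-determined.*

General position can be dropped if integrality must survive small errors in the costs.

**Corollary 1.** *Let $n,m\ge4$. A fleet has a neighbourhood consisting of integral fleets if and only if it is importer-determined or exporter-determined.*

*Proof.* Sufficiency follows from Theorem 1 and openness. For necessity, assume $|T|\ge2$ and let $\mathcal B$ be an open ball of integral fleets centred at $f$.

Any two fleets of $\mathcal B$ in general position can be joined in $\mathcal B$ by a path that crosses the hyperplanes excluded by (3) one at a time. At a crossing, the order of the entries of the difference between types 1 and 2 changes by at most one adjacent transposition. This cannot turn the three smallest entries of a $3\times3$ submatrix from a row into a column. By Lemmas 3 and 4, up to transposition, all fleets of $\mathcal B$ in general position are therefore importer-determined.

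Suppose that $f$ is not importer-determined. Then there are distinct assignments $\pi$ and $\pi'$ that are optimal under sequences $\sigma$ and $\sigma'$, possibly equal. Choose $\sigma''$ different from both sequences in every row, with an optimal assignment $\pi''$. We may assume $\pi''\ne\pi$.

Slightly lower the costs used by $\pi$ under $\sigma$ and those used by $\pi''$ under $\sigma''$. The two sets of routes are disjoint, so both optima become unique. A further small perturbation gives a fleet of $\mathcal B$ in general position that is not importer-determined, a contradiction. □

For a fixed number of types, Definition 2 can be checked in polynomial time by enumeration. This is unlikely to be possible in general.

**Proposition 1.** *Deciding whether a fleet with rational costs is integral is coNP-hard, even for fleets in general position with $m=4$.*

*Proof.* We reduce from Subset Sum [10], with positive integers $s_1,\dots,s_N$, where $N\ge2$, and target $S>0$. Form a multigraph on the types $0,\dots,N$. It has two arcs from $j-1$ to $j$, with gains $0$ and $s_j$, and one arc from $0$ to $N$, with gain $S$. Its $2N+1$ arcs are the rows.

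Let $\gamma(k,u)$ be $0$ if $k$ is the tail of $u$, and the gain of $u$ if $k$ is its head. The other entries of $\gamma$ are *large*: they are distinct numbers $2^hL$ with $h\ge1$ and $L=1+S+\sum_j s_j$.

Two optimal assignments of a square submatrix of $\gamma$ must use the same large entries. They therefore differ on undirected cycles of the multigraph with zero signed gain, and such a cycle gives a subset with sum $S$. Conversely, such a subset gives a cycle through all types. The two assignments along this cycle have equal cost and are the only ones of their submatrix without large entries. So some square submatrix has two optimal assignments exactly when the Subset Sum instance is solvable.

Take five columns $v_1,\dots,v_5$ and put $f^k(u,v)=\gamma(k,u)\pm\eta(k,u,v)$, with the minus sign for $v=v_2$ only. The numbers $\eta$ are $2^{-2},2^{-3},\dots$, given to the triples $(k,u,v)$ in lexicographic order. This fleet is in general position, and each of its optimal assignments is optimal for $\gamma$.

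If the instance is unsolvable, the fleet is importer-determined, and hence integral. Suppose it is solvable. In a submatrix with several optimal assignments, the constant sequences $v_1$ and $v_2$ select opposite lexicographic extremes, so the fleet is not importer-determined.

Let $u,u'$ be the arcs from 0 to 1, with gains $0$ and $s_1$. When types 0 and 1 are assigned to two routes in these two rows, type 1 receives the route in row $u$, whichever of $v_1,v_2$ is its column. So the fleet is not exporter-determined either. By Theorem 2 it is not integral. □

## 4. Integral relaxations for trucks that differ on prescribed arcs

Trucks often differ only on some arcs, for instance because of tolls or handling charges, and such fleets need not be in general position. Call a set $H$ of arcs *safe* if every fleet whose arc costs agree outside $H$ is integral. In this section $n$ and $m$ are arbitrary.

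Arc $(p,i)$ is used by the routes of row $i$, and arc $(l,p)$ by the routes of column $l$. Every other arc $(u,v)$ is used only by route $(u,v)$. We therefore describe $H$ by
$$I_H=\{i\in I:(p,i)\in H\},\qquad E_H=\{l\in E:(l,p)\in H\},$$
and by the set $C_H$ of routes that correspond to its other arcs. Up to common costs, each $f^k$ is an arbitrary linear combination $w^k$ of the indicators of these rows, columns and routes.

**Lemma 5.** *Partition the routes into the singletons of a set $C$ contained in one line, some complete lines, and a possibly empty remainder $Z$. If each $w^k$ is constant on each class, then the fleet $(w^k)$ is integral and (1)–(2) is a minimum cost flow problem.*

*Proof.* By transposition, let $C$ lie in column $v_0$. Let $N$ be $Q$ minus the margins of the complete lines. Every solution sends exactly $N$ trucks to $C\cup Z$.

Build a network with the following nodes:

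- each type $k$, with supply $q_k$;
- each column $v\ne v_0$, with supply $b_v$, and column $v_0$, with net supply $b_{v_0}-N$;
- each row $u$, with demand $a_u$;
- one further node for each complete line $L$ of the partition, with demand equal to its margin.

Its arcs are uncapacitated:

- $v\to u$, with cost $c(u,v)$, for $(u,v)\notin C$;
- $k\to u$, with cost $c(u,v_0)+w^k(u,v_0)$, for $(u,v_0)\in C$;
- $k\to L$, with cost $w^k(L)$;
- $k\to v_0$, with cost $w^k(Z)$, if $Z\ne\emptyset$.

A solution of (2) gives a flow of the same cost. Conversely, read route totals $t$ from the first two kinds of arcs of an integer flow. The inflow at $v_0$ is $N-t(C)$, so its outflow is $b_{v_0}-t(C)$. Thus $t$ has margins $a$ and $b$, and $t(Z)=N-t(C)$. Each class therefore receives exactly as many trucks as $t$ requires. Distributing them arbitrarily among the routes of the class, according to $t$, gives an integer solution of the same cost. □

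**Theorem 3.** *A set $H$ of arcs is safe if and only if one of the following holds:*

*(a) $E_H=\emptyset$, and $C_H$ lies in a row, or lies in a column and meets no row of $I_H$;*

*(b) $I_H=\emptyset$, and $C_H$ lies in a column, or lies in a row and meets no column of $E_H$;*

*(c) $|I_H|=|E_H|=1$ and $C_H=\emptyset$.*

*Proof.* We first prove necessity. Suppose that, on some $2\times2$ submatrix, an allowed combination $w$ equals the indicator of a diagonal up to an additive constant. Then Lemma 2, applied to the two types $w$ and $0$, shows that $H$ is unsafe. This happens in three situations:

- $C_H$ contains two routes that share no line;
- $I_H$, $E_H$ and $C_H$ are all nonempty;
- $C_H$ contains two routes of one column, one of which lies in a row of $I_H$, or the transposed situation holds.

In the last two situations, three indicators together with the constant span all matrices on a suitable $2\times2$ submatrix.

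Excluding the first situation puts $C_H$ in one line. If $I_H$ or $E_H$ is empty, excluding the third gives (a) or (b). Otherwise $C_H=\emptyset$, and by symmetry it remains to exclude $i,i'\in I_H$ and $l\in E_H$ with $i\neq i'$.

Take three types with arc costs
$$(c^k_{pi})_k=(0,0,4),\qquad (c^k_{pi'})_k=(3,0,2),\qquad (c^k_{lp})_k=(4,2,0),$$
all other arc costs zero, and prices $\mu=(0,-1,0)$. Let $X=\{(i,p),(i,l),(i',p),(i',l),(p,p)\}$. On $X$, type 1 is tight on $(i,p)$ and $(p,p)$, type 2 on $(i,l)$ and $(i',p)$, and type 3 on $(i',l)$ and $(p,p)$.

Giving value $1/2$ to these six pairs yields one truck of each type and $d_i=d_{i'}=d_l=1$. An integer solution tight on $X$ must use either $(i,l)$ and $(i',p)$, or $(i',l)$ and $(i,p)$. The first choice needs type 2 twice, and the second leaves it unused. By Lemma 1, $H$ is unsafe.

We now prove sufficiency. Case (a) follows from Lemma 5. If $C_H$ lies in a row, take that row as $C$ and the other rows as complete lines. Otherwise take $C=C_H$ and the rows of $I_H$. Case (b) is the transpose.

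In case (c), let $I_H=\{i\}$ and $E_H=\{l\}$, and let $\tau$ be the total on route $(i,l)$. Each $w^k$ is constant on four classes: that route, the rest of row $i$, the rest of column $l$, and the remaining routes. Their totals are $\tau$, $a_i-\tau$, $b_l-\tau$ and $Q-a_i-b_l+\tau$.

The optimal value of (1)–(2) is thus $\min_\tau(\Psi(\tau)+\Phi(\tau))$. Here $\Psi(\tau)$ is the least common cost of route totals with value $\tau$ on $(i,l)$, and $\Phi(\tau)$ is the least cost of distributing the trucks among the four classes. Both functions are convex and piecewise linear. For integer $\tau$ both are transportation problems, and their integer optima combine into an integer solution of (2). So it suffices to show that all breakpoints, including the ends of the domains, are integers.

Each breakpoint is the unique minimizer of the function plus $\lambda\tau$, for some $\lambda$. For $\Psi$ this minimization is a transportation problem, so the breakpoint is an integer.

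For $\Phi$, let $\xi_k,\zeta_k\in[0,q_k]$ count the trucks of type $k$ that visit $i$ and $l$, so that $\sum_k\xi_k=a_i$ and $\sum_k\zeta_k=b_l$. The number that visit both can be anywhere between $(\xi_k+\zeta_k-q_k)^+$ and $\min(\xi_k,\zeta_k)=\xi_k-(\xi_k-\zeta_k)^+$. According to the sign of $\lambda$, we must minimize a linear function of $(\xi,\zeta)$ plus
$$|\lambda|\sum_k(\xi_k+\zeta_k-q_k)^+\qquad\text{or}\qquad|\lambda|\sum_k(\xi_k-\zeta_k)^+.$$
Both are minimum cost flow problems. Node $k$ receives $\xi_k$ from a source. It receives $\zeta_k$ from a second source in the first problem, and sends $\zeta_k$ to a sink in the second. It settles its imbalance with a common node, at a convex cost with an integer breakpoint. Hence there is an integer optimum, and it has integer $\tau$. □

For integer $\tau$, the problem defining $\Phi$ is the uniform-matroid case of a problem of Lendl, Peis and Timmermans [11], who use the same Lagrangian relaxation. The case $C_H=\emptyset$ of (a) and (b) is Stuart's local additivity [6].

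The arcs form five families, $A_{pI}$, $A_{pE}$, $A_{IE}$, $A_{Ip}$ and $A_{Ep}$, named after their tails and heads. For unions of these families we can also determine the complexity of the integer problem.

**Proposition 2.** *Let the arc costs depend on the truck only on a union $H$ of these families.*

*(i) If $H\subseteq A_{pI}\cup A_{pE}$ or $H\subseteq A_{Ip}\cup A_{Ep}$, then $H$ is safe and the problem is a minimum cost flow problem.*

*(ii) If $H=A_{Ip}\cup A_{pE}$, then $H$ is unsafe, but the integer problem is solvable in polynomial time.*

*(iii) In all other cases the integer problem is strongly NP-hard.*

*Proof.* Part (i) and the first claim of (ii) follow from Theorem 3 and Lemma 5.

In case (ii), trips through two customers cost the same for all trucks. Let $D$ be the total demand, and form a graph on $I\cup E\cup T\cup\{\omega\}$. Edge $il$ represents the trip through $i$ and $l$. Edges $ki$ and $kl$ represent the trips of type $k$ to a single customer. These edges have the costs of their trips, and there are also edges $k\omega$ of cost zero.

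Require degree $d_j$ at each customer $j$ and degree $q_k$ at each type $k$. With $s$ single-customer trips, there are $(D-s)/2$ two-customer trips and $\omega$ has degree $Q-s$. The remaining trucks suffice exactly when $(D-s)/2\le Q-s$, that is, when $\omega$ has degree at least $D-Q$. We obtain a minimum cost $b$-matching problem with degree bounds, which is solvable in polynomial time [12].

In case (iii), $H$ contains $A_{IE}$, $A_{pI}\cup A_{Ip}$, $A_{pI}\cup A_{Ep}$ or $A_{pE}\cup A_{Ep}$. The last is the transpose of the second. We reduce from Three-Dimensional Matching [10], with disjoint sets $Y_1,Y_2,Y_3$ of size $N$ and a family $\mathcal F$ of triples covering every element.

The importers are the triples and the exporters are the elements of $Y_3$, all with demand 1. There is one truck of each type $k\in Y_1$, and there are $\deg(k)-1$ trucks of each type $k\in Y_2$. So $Q=|\mathcal F|$ and every truck serves an importer. Writing $[\cdot]$ for an indicator, let type $k$ pay
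$$[k\notin u]+[v\in Y_3\setminus u]+[k\in Y_1\text{ and }v\notin Y_3]$$
on route $(u,v)$.

In a solution of cost zero, the $N$ trucks of $Y_1$ serve all the exporters, so their triples cover $Y_1$ and $Y_3$ exactly once. The other trucks remove exactly $\deg(k)-1$ triples containing each $k\in Y_2$. Hence the triples served by $Y_1$ form a perfect matching. Conversely, a perfect matching gives a solution of cost zero.

The three terms can be placed on the arcs $(p,u)$, $(u,v)$ and $(u,p)$, and the second does not depend on the truck. This proves hardness for $A_{pI}\cup A_{Ip}$.

Now add an exporter $l_0$ with demand $|\mathcal F|-N$, which takes the place of column $p$. Placing the third term on $(l_0,p)$ proves hardness for $A_{pI}\cup A_{Ep}$. Placing all three terms on $(u,v)$ proves it for $A_{IE}$. □

The submatrix of determinant $-2$ displayed in [3] is a triangle of the graph used in case (ii).

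## 5. Conclusion

We determined how far the equal-cost hypothesis of [3] can be relaxed when integrality is required for all demands, truck numbers and common costs. In general position, with at least four customers of each kind, one side of the market must decide which truck serves which route. For prescribed arcs, the safe sets are those of Theorem 3. In particular, handling costs and the costs of all arcs leaving the port may depend freely on the truck. The same holds for the arcs entering the port, but allowing both at once makes the problem NP-hard.

These results enlarge the class of fleets for which the one-container subproblem of the Benders decomposition proposed in [3] can be solved as a linear program. We have not classified all individual fleets outside general position, nor the fleets in general position with fewer than four importers or exporters.
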